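# A Spot-Check Proof of the Uniform Risk–Coverage Band

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An analyst who chooses an abstention threshold from the calibration curve needs a risk bound that holds along the whole curve. Anonymous (2026) gives such a band and proves it with Freedman's supermartingale and Ville's inequality. We prove the same theorem, with the same constants, from the product rule for independent events and the additivity of probability. Inspect a random subset of the calibration items. A failure of the band, at any prefix, would make it much more likely that the inspection finds no error, and an event that makes another event much more likely must be rare. The proof uses no filtration, variance, moment generating function or optional stopping, and it quotes no concentration inequality. It also covers dependent blocks and yields a narrower band. A separate calculation proves a closed form that the source paper checked only numerically.

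## 1 INTRODUCTION

A selective predictor answers the items on which it is most confident and abstains on the others. The number to answer is usually decided after the calibration errors have been seen, so a certificate has to cover every cutoff at once. The main theorem of Anonymous (2026, Theorem 1) provides one for an arbitrary confidence score.

Its proof is brief because the work is done in two imported results: an exponential supermartingale built on a Bernstein-type moment bound (Freedman, 1975), and a maximal inequality (Ville, 1939). A known shortcut removes the variance from that argument (Freedman, 1973; Dann et al., 2017), but it keeps the supermartingale and the maximal inequality.

**What we do.** We replace both with a single event. Check each item independently with probability $\theta$, and let $C$ be the event that no error is found. A prefix with too few errors multiplies the probability of $C$ by more than $1/\varepsilon$, where $\varepsilon$ is the failure budget. If $F$ is the event that such a prefix exists, splitting $F$ by the shortest one gives
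$$\Pr[C]\;\ge\;\Pr[C\cap F]\;\ge\;\Pr[C]\Pr[F]/\varepsilon ,$$
so $\Pr[F]\le\varepsilon$. Impagliazzo & Kabanets (2010) used such a random subset to prove the Chernoff bound at a fixed sample size. Our observation is that one subset serves all prefixes, because the items beyond a prefix cancel from the comparison.

**Contributions.**

1. A self-contained elementary proof of the band at full strength, for all losses in $[0,1]$ (Theorem 1, proved in Appendix A.1).
2. Two consequences of the same argument: the source paper's block extension (Corollary 1) and a narrower band (Theorem 2).
3. A proof of the closed form left open in Remark 1 of the source paper (Proposition 1).

## 2 SETUP

The setting is that of Anonymous (2026). The pairs $(X_i,Y_i)_{i=1}^n$ are i.i.d., and a fixed predictor incurs a loss $\ell_i\in[0,1]$ on the $i$-th pair. Put $\eta_i=\mathbb E[\ell_i\mid X_i]$. Let $s$ be any measurable score, and let $\zeta_1,\dots,\zeta_n$ be i.i.d. uniform tie-breakers independent of the data. The permutation $\sigma$ lists the pairs $(s(X_i),\zeta_i)$ in decreasing lexicographic order. Write
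$$Z_i=\ell_{\sigma(i)},\qquad p_i=\eta_{\sigma(i)},\qquad S_k=\sum_{i\le k}Z_i,\qquad \widehat R_k=\frac{S_k}{k},\qquad \bar R_k=\frac1k\sum_{i\le k}p_i .$$
The aim is to bound the unobserved risk $\bar R_k$ in terms of the observed risk $\widehat R_k$.

**Fixing the order.** Condition on all covariates and tie-breakers. Because the items are independent, the losses remain independent, now with means $\eta_i$, while $\sigma$ and the $\eta_i$ become constants. Therefore

> $Z_1,\dots,Z_n$ are independent $[0,1]$-valued variables with fixed means $p_1,\dots,p_n$. $\quad(\ast)$

This reduction is the source paper's. We work under $(\ast)$ throughout, and averaging over the conditioning gives the unconditional statements.

## 3 UNIFORM BANDS FROM A SPOT CHECK

### 3.1 The band

For $\lambda\in(0,1]$ let $a(\lambda)=\lambda/(2(1-\lambda/3))$, so that $\lambda/2\le a(\lambda)\le 3/4$. Given $\delta\in(0,1)$ and $b>1$, define for $j=0,1,2,\dots$
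$$\delta_j=\frac{6\delta}{\pi^2(j+1)^2},\qquad L_j=\ln(1/\delta_j),\qquad \lambda_j=\min\Big\{1,\sqrt{2L_j/b^j}\Big\}.$$
The budgets $\delta_j$ sum to $\delta$.

**Theorem 1** (Uniform band; Anonymous, 2026). *With probability at least $1-\delta$, for all $k=1,\dots,n$ simultaneously,*
$$\bar R_k\;\le\;U_k:=\min_{j\ge0}\frac{\widehat R_k+L_j/(\lambda_jk)}{1-a(\lambda_j)}. \tag{1}$$

*Proof idea.* For the $j$-th term, check items at rate $\theta=\lambda_j(1-a(\lambda_j))$. Before the losses are seen, the first $k$ items pass with probability at most $e^{-\theta k\bar R_k}$. Once their losses are seen, they pass with probability at least $e^{-\lambda_jS_k}$. The $j$-th bound fails exactly when the second number exceeds the first by a factor greater than $1/\delta_j$. The complete proof is in Appendix A.1. □

Since $U_k$ does not involve $n$, the conclusion passes to an infinite independent sequence $Z_1,Z_2,\dots$ by letting $n\to\infty$.

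### 3.2 What the proof does without

Table 1 compares the available routes. All of them start from $(\ast)$ and end with a union bound over $j$.

Table 1: Ingredients of a complete proof of Theorem 1.

| Route | Estimate for one item | Passage to every $k$ |
|---|---|---|
| Anonymous (2026) | Bernstein moment bound, then variance $\le$ mean | Supermartingale, Ville's inequality |
| As in Freedman (1973), Dann et al. (2017) | Exponential moment of the uncentred loss | Supermartingale, Ville's inequality |
| As in Kingman (1970) | The same exponential moment | Induction on $n$, over all crossing levels at once |
| This paper | It passes with probability $1-\theta p_i$ | Disjoint parts of $C$ have total probability $\le\Pr[C]$ |

The usual proof of Ville's inequality stops the process, invokes the optional stopping theorem, and applies Markov's inequality (see Ramdas & Manole, 2023, Section 4.1). Optional stopping is there to bound the total weight of the first crossings. In our proof that weight is the probability of a subset of $C$, divided by $\Pr[C]$, so it is automatically at most 1. The only analysis left is
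$$1-u\;\le\;e^{-u}\;\le\;1-u+u^2/2\qquad(u\ge0). \tag{2}$$

### 3.3 Dependence within blocks

**Corollary 1** (Block band; Anonymous, 2026, Theorem 4). *Fix in advance a partition of the items into blocks that are independent given the covariates, with any dependence inside a block. Order the blocks by mean score. Let $Z_i$ be the average loss in the $i$-th block and $p_i$ its conditional mean. Then, with probability at least $1-\delta$, (1) holds at every block count $k$.*

*Proof.* The block averages satisfy $(\ast)$, which is all that Appendix A.1 uses. □

### 3.4 A narrower band and a closed form

The estimates in (2) serve only to reach the form (1). Tighter estimates give a bound of the shape introduced by Catoni (2007).

**Theorem 2** (Narrower band). *With probability at least $1-\delta$, for all $k$ simultaneously,*
$$\bar R_k\;\le\;\widetilde U_k:=\min_{j\ge0}\frac{1-\exp(-\lambda_j\widehat R_k-L_j/k)}{1-e^{-\lambda_j}}. \tag{3}$$
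*Moreover, $\widetilde U_k\le U_k$ on every sample.*

*Proof idea.* Check at rate $1-e^{-\lambda_j}$, and bound the probability of passing by the inequality of arithmetic and geometric means. See Appendix A.2. □

With $\delta=0.05$ and no observed errors, $L_0\approx3.49$, so $\widetilde U_k<1$ from $k=4$ onward. The source paper reports that $U_k$ needs about 14 items or blocks to fall below 1.

**Proposition 1** (Closed form). *Let $b=2$ and $L(k)=\ln\big(\pi^2(\lceil\log_2 2k\rceil+1)^2/(6\delta)\big)$. On every sample and for every $k$,*
$$U_k\;\le\;\widehat R_k+4\sqrt{L(k)\widehat R_k/k}+5L(k)/k .$$

*Proof idea.* Choose $j$ to match the observed loss $S_k$ instead of the prefix length. See Appendix A.3. □

Remark 1 of the source paper proposes this expression with 8 in place of 5, under the condition $k\widehat R_k\ge2L(k)$. Proposition 1 shows that it is a valid band and that the condition can be dropped.

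## 4 RELATED WORK

The closest argument is that of Impagliazzo & Kabanets (2010), surveyed by Mulzer (2018, Section 3.3) and sharpened for real-valued variables by Mulzer & Shenkman (2019). They estimate in two ways the probability that a random subset contains no failure, and obtain a tail bound for one sum of fixed length. We take that device from them and know of no earlier use of it for all prefixes at once. Reading a generating function as the probability that nothing is marked goes back to van Dantzig (1949). Splitting an event by its first crossing is the classical step behind Kolmogorov's maximal inequality, Ville's inequality and the error bounds of Wald (1945). Other elementary approaches to Chernoff bounds (Kuszmaul, 2025; Har-Peled, 2025) lose constants in the exponent, so they do not directly give (1).

The line-crossing inequality behind each term of (1) is classical. Freedman (1973) compares sums of $[0,1]$-valued variables with the sums of their conditional means. Dann et al. (2017, Lemma F.4) give a short supermartingale proof for Bernoulli variables at one slope, and Howard et al. (2020) develop the general theory. For random walks, such bounds can also be proved by induction, as is standard in ruin and queueing theory (Kingman, 1970). Combining lines over geometric scales is the stitching method (Howard et al., 2021). Time-uniform bounds of Catoni's type appear in Chugg et al. (2023), and we claim no novelty for the form of (3).

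## 5 DISCUSSION

Once the order is fixed, the band says that a sample is unlikely to be unusually good at passing a spot check. This also explains why uniformity in $k$ costs nothing for a single $j$: the first failures at different prefixes occupy disjoint parts of the same event $C$. The iterated logarithm enters only through the union over checking rates.

**Limitations.** The gain is in the means of proof. In martingale language, the ratio in (6) below is a likelihood ratio, and the summation after it proves the special case of Ville's inequality that is needed. The inductive route can be written at a similar length. Our advantage over it is that there is no exponential moment to bound and no stronger statement to carry through an induction. The cancellation in (6) uses the independence in $(\ast)$, whereas martingale proofs also allow means that depend on earlier losses, a generality Theorem 1 does not call for. We do not revisit the source paper's lower bound, population band or experiments.

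## APPENDIX READING MAP

Appendix A.1 is the whole proof of the main theorem and uses only $(\ast)$ and (2). Appendices A.2 and A.3 prove the additions in Section 3.4.

## A PROOFS

### A.1 Proof of Theorem 1

Fix $j$, and put $\lambda=\lambda_j$ and $\theta=\lambda(1-a(\lambda))$. Then $0<\theta\le\lambda-\lambda^2/2<1$, so (2) gives, for $z\in[0,1]$,
$$e^{-\lambda z}\;\le\;1-\lambda z+\lambda^2z/2\;\le\;1-\theta z\;\le\;e^{-\theta z}. \tag{4}$$
The $j$-th bound in (1) fails at $k$ exactly when
$$\theta k\bar R_k-\lambda S_k>L_j. \tag{5}$$
Let $F_k$ be the event that $k$ is the first index at which it fails. These events are disjoint, and $F_k$ is determined by $Z_1,\dots,Z_k$.

Flag item $i$ if $\xi_i<\theta Z_i$, where the $\xi_i$ are fresh independent uniform variables on $(0,1)$. (For binary losses, this catches each error with probability $\theta$.) Let $C$ be the event that none of the $n$ items is flagged. The flags are independent with probabilities $\theta p_i$, so $\Pr[C]=\prod_{i\le n}(1-\theta p_i)>0$.

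Conditioning on $Z_1,\dots,Z_k$ replaces $p_i$ by $Z_i$ in the first $k$ factors and leaves the others unchanged. Hence on $F_k$, by (4) and (5),
$$\frac{\Pr[C\mid Z_1,\dots,Z_k]}{\Pr[C]}\;=\;\prod_{i\le k}\frac{1-\theta Z_i}{1-\theta p_i}\;\ge\;e^{\theta k\bar R_k-\lambda S_k}\;>\;\frac1{\delta_j}. \tag{6}$$
Averaging over $F_k$ and summing over $k$ gives
$$\Pr[C]\;\ge\;\sum_k\Pr[C\cap F_k]\;\ge\;\frac{\Pr[C]}{\delta_j}\sum_k\Pr[F_k]. \tag{7}$$
So the $j$-th bound fails somewhere with probability $\sum_k\Pr[F_k]\le\delta_j$. Since $\sum_j\delta_j=\delta$, with probability at least $1-\delta$ no bound fails at any $k$. □

### A.2 Proof of Theorem 2

Fix $j$, put $\lambda=\lambda_j$, and flag items as above with $\theta=1-e^{-\lambda}$. Convexity gives $e^{-\lambda z}\le1-\theta z$ on $[0,1]$. Together with the inequality of arithmetic and geometric means, this yields
$$\frac{\Pr[C\mid Z_1,\dots,Z_k]}{\Pr[C]}=\prod_{i\le k}\frac{1-\theta Z_i}{1-\theta p_i}\;\ge\;\frac{e^{-\lambda S_k}}{(1-\theta\bar R_k)^k}.$$
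The right side exceeds $1/\delta_j$ exactly when $\bar R_k$ exceeds the $j$-th term of (3). Let $F_k$ be the event that this first happens at $k$. Then (7) holds, and a union bound over $j$ proves (3).

The inequality $\widetilde U_k\le U_k$ holds term by term, because $1-e^{-u}\le u$ and $1-e^{-\lambda}\ge\lambda-\lambda^2/2\ge\lambda(1-a(\lambda))$. □

### A.3 Proof of Proposition 1

Write $S=S_k$, $J=\lceil\log_22k\rceil$ and $L=L(k)=L_J$. Put $r=\sqrt{L/S}$, with $r=\infty$ if $S=0$. Since $2^J\ge2k$ and $S\le k$, we have $\lambda_J\le\sqrt{L/k}\le r$.

Let $j$ be the least index with $\lambda_j\le r$, and put $\lambda=\lambda_j$. Then $j\le J$, so $L_j\le L$. Also $1/(1-a(\lambda))=1+3\lambda/(6-5\lambda)\le1+3\lambda$. Thus
$$kU_k\;\le\;(S+L/\lambda)(1+3\lambda)\;=\;S+3L+(L/\lambda+3\lambda S).$$

If $j=0$, then $\lambda>1/2$, because $2L_0>2\ln(\pi^2/6)>1/4$. Since $\lambda S\le\sqrt{LS}$, the last bracket is at most $2L+3\sqrt{LS}$.

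If $j\ge1$, then $r<\lambda_{j-1}\le\sqrt2\,\lambda$, by the minimality of $j$ and $L_{j-1}\le L_j$. So $u=\lambda/r$ lies in $(1/\sqrt2,1]$. The bracket equals $(1/u+3u)\sqrt{LS}$, which is at most $4\sqrt{LS}$ because $(3u-1)(1-u)\ge0$.

In both cases $kU_k\le S+4\sqrt{LS}+5L$. Dividing by $k$ finishes the proof. □
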